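\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sp}{{\mathbb S}^2}
\newcommand{\eps}{\varepsilon}

\title{Sharp rates for the alternating Halpern-Mann iteration in positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compute uniform rates of ($T$- and $U$-)asymptotic regularity for the alternating Halpern-Mann iteration in CAT(1) spaces, when the anchor and the starting point lie within distance $K<\pi/2$ of a common fixed point. The bound $\pi/2$ is optimal. For the parameters that give linear and quadratic rates in CAT(0) spaces, we determine the exact worst-case orders for every $K$. The linear rate of asymptotic regularity persists if and only if $\tan K\le 2K$, and the quadratic rates of $T$- and $U$-asymptotic regularity persist if and only if $\tan K<4K$. Beyond these radii the order is $n^{-2K\cot K}$, and for $\tan K=4K$ the worst-case residual has order $\sqrt{(\ln\ln n)/n}$. We also obtain the exact order for the Halpern iteration.
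\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a geodesic space and let $T,U:C\to C$ be nonexpansive mappings with a common fixed point $p$. Given $x_0,u\in C$ and sequences $(\alpha_n)$, $(\beta_n)$ in $[0,1]$, the alternating Halpern-Mann iteration of Dinis and Pinto \cite{DinPin23} is
\begin{equation}\label{HM}
y_n=(1-\alpha_n)Tx_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)Uy_n+\beta_ny_n.
\end{equation}
It contains the Halpern iteration \cite{Hal67} (take $U=Id$) and the Tikhonov-Mann iteration \cite{CheLeu22} (take $T=Id$).

Dinis and Pinto proved strong convergence and computed rates of asymptotic regularity in CAT(0) spaces. Leu\c{s}tean and Pinto \cite{LeuPin24} carried the rates over to $UCW$-hyperbolic spaces. For $\alpha_n=\frac2{n+2}$ and $\beta_n=\beta\in(0,1)$, they used a lemma of Sabach and Shtern \cite{SabSht17} to show that, in CAT(0) spaces,
\begin{equation}\label{known}
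d(y_n,y_{n+1})=O(n^{-1}),\qquad d(y_n,Ty_n),\ d(y_n,Uy_n)=O(n^{-1/2}).
\end{equation}
Later work treats other Halpern-type iterations \cite{CheLeu23} and a stochastic version of \eqref{HM} \cite{PisPow24}. Tight bounds for the Halpern iteration are known in Hilbert spaces \cite{Lie21} and in normed spaces \cite{BraComLee26}.

These results depend on the convexity of the metric, which makes the Mann step $y\mapsto(1-\beta)Uy+\beta y$ nonexpansive. This fails on arbitrarily small balls of the sphere. For example, if $U$ is the reflection in a great circle and $\beta=\frac12$, then the Mann step is the metric projection onto that circle, and it expands distances near $y$ by a factor of about $1+\frac18d(y,Uy)^2$. At the rate \eqref{known}, this expansion has the same order $1/n$ as the contraction produced by the anchor. So it cannot be dismissed as an error term, and one is led to ask
\begin{center}
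\textit{whether the rates \eqref{known} survive in positive curvature\\ and, where they do not, what replaces them.}
\end{center}

The closest earlier results concern the Halpern iteration. Pi\k{a}tek \cite{Pia11} proved its convergence in CAT(1) spaces, and Kimura and Sat\^o \cite{KimSat13} considered strongly quasinonexpansive mappings. Leu\c{s}tean and Nicolae \cite{LeuNic16} computed rates on sets of diameter less than $\pi/2$. Their rate for $\alpha_n=\frac1{n+1}$ is exponential, and they note that the method giving polynomial rates in CAT(0) spaces does not apply. We know of no rates for \eqref{HM} in positive curvature.

We answer the question in CAT(1) spaces. Let $K\ge\max\{d(x_0,p),d(u,p)\}$. We first obtain uniform rates for every $K<\pi/2$, under the hypotheses on $(\alpha_n)$, $(\beta_n)$ used in \cite{DinPin23,LeuPin24}. Our main result, Theorem~\ref{main}, then gives the exact worst-case orders for $\alpha_n=\frac a{n+a}$ and constant $\beta_n$. For $a=2$, let $K_1\approx1.166$ and $K_2\approx1.393$ be the solutions in $(0,\pi/2)$ of $\tan K=2K$ and $\tan K=4K$. The orders are
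\[
\begin{array}{l|c|c}
 & d(y_n,y_{n+1}) & \max\{d(y_n,Ty_n),d(y_n,Uy_n)\}\\ \hline
0<K\le K_1 & n^{-1} & n^{-1/2}\\
K_1<K<K_2 & n^{-2K\cot K} & n^{-1/2}\\
K=K_2 & n^{-1/2} & n^{-1/2}\sqrt{\ln\ln n}\\
K_2<K<\pi/2 & n^{-2K\cot K} & n^{-2K\cot K}
\end{array}
\]
Any choice $a\ge(\tan K)/K$ restores \eqref{known}. By rescaling, the results hold in CAT($\kappa$) spaces, $\kappa>0$, with $K\sqrt\kappa$ in place of $K$.

The general rates come from dividing the length element by $\cos d(\cdot,p)$. We show that in the resulting metric the Mann step is nonexpansive and the Halpern step is a contraction. On a hemisphere this is the classical hyperbolic metric. The same weight was used by J\"ager and Kaul \cite{JagKau79} for harmonic maps, related functions appear in \cite{Ken91,Yok16}, and conformal changes of CAT(1) balls were studied by Lytchak and Stadler \cite{LytSta20}. The change of metric alone does not give the right exponent. For that we compare $(y_n)$ with a Browder-type curve \cite{Bro67} and prove that $\sum_nd(y_n,Uy_n)^2$ is uniformly bounded, so that the total expansion caused by the Mann steps is bounded too.

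We use the terminology of \cite{LeuPin24}. A rate of convergence of a sequence $t_n\ge0$ towards $0$ is a function $\varphi:\N\to\N$ with $t_n\le\frac1{k+1}$ whenever $n\ge\varphi(k)$. For $t_n=d(z_n,z_{n+1})$ it is called a rate of asymptotic regularity of $(z_n)$, and for $t_n=d(z_n,Tz_n)$ a rate of $T$-asymptotic regularity. Thus \eqref{known} expresses a linear rate and two quadratic rates. A Cauchy modulus of $\sum_nt_n$ is a rate of convergence of $\sum_{i>n}t_i$ towards $0$, and a rate of divergence is a function $\theta:\N\to\N$ with $\sum_{i\le\theta(n)}t_i\ge n$ for all $n$.

\section{Preliminaries}

\subsection{CAT(1) spaces}

We refer to \cite{BriHae99} for CAT(1) spaces. Two points $x,y$ at distance less than $\pi$ are joined by a unique geodesic, and $(1-t)x+ty$ denotes its point at distance $t\,d(x,y)$ from $x$. A set is convex if it contains all such geodesics between its points.

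Fix $K\in(0,\pi/2)$. An \emph{instance of radius $K$} consists of a convex subset $C$ of a CAT(1) space, nonexpansive mappings $T,U:C\to C$ with a common fixed point $p$, and points $x_0,u\in C$ within distance $K$ of $p$. The closed ball of radius $K$ about $p$ in $C$ is convex and invariant under $T$ and $U$, and its completion is CAT(1) \cite[II.3.11]{BriHae99}. Hence we assume from now on that $C$ is complete and that $d(x,p)\le K$ for all $x\in C$. We write
\[
\omega=\cos K,\qquad h(x)=\cos d(x,p)\in[\omega,1],\qquad \phi(t)=2-2\cos t.
\]
Note that $h(Tx),h(Ux)\ge h(x)$. The chordal distance $D=\sqrt{\phi(d)}=2\sin(d/2)$ satisfies $\frac2\pi d\le D\le d$. For $t\in[0,1]$, the function
\[
s_t(\ell)=\frac{\sin(t\ell)}{\sin\ell},\qquad s_t(0)=t,
\]
is smooth and even on $(-\pi,\pi)$, and $s_t\ge t$.

\begin{lemma}\label{comparison}
For all $x,y,w\in C$ and $t\in[0,1]$, with $\ell=d(x,y)$,
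\[
\cos d((1-t)x+ty,w)\ge s_{1-t}(\ell)\cos d(x,w)+s_t(\ell)\cos d(y,w).
\]
Equality holds on the unit sphere of a Hilbert space.
\end{lemma}
\begin{proof}
On a sphere, the point $(1-t)x+ty$ is the vector $s_{1-t}(\ell)x+s_t(\ell)y$. So the assertion is the CAT(1) inequality if the triangle has perimeter less than $2\pi$, in particular if $\ell<2\pi-4K$. For a unit speed geodesic $\gamma$ defined on $[-\ell/2,\ell/2]$, the assertion for all its subsegments says that $\cos d(\gamma(s),w)/\cos s$ is a concave function of $\tan s$. Since concavity is a local property, the general case follows.
\end{proof}

We use Reshetnyak's majorization theorem \cite{Res68} in the following form. For every closed geodesic quadrilateral in $C$ of length less than $2\pi$, there is a possibly degenerate quadrilateral in $\Sp$ with the same side lengths such that the distance between any two points of the first is at most the distance between the corresponding points of the second.

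The metric speed of a locally Lipschitz curve $\gamma$ is denoted by $|\dot\gamma|$. It exists almost everywhere and its integral is the length of $\gamma$. A mapping with bounded pointwise Lipschitz constant sends Lipschitz curves to Lipschitz curves, and multiplies the speed at each point by at most that pointwise constant.

\subsection{The Halpern and Mann steps}

For $\alpha,\beta\in[0,1]$ and $v,y\in C$, put
\[
H_\alpha v=(1-\alpha)v+\alpha u,\qquad M_\beta y=(1-\beta)Uy+\beta y,\qquad e(y)=d(y,Uy).
\]
Then \eqref{HM} reads $y_n=H_{\alpha_n}Tx_n$, $x_{n+1}=M_{\beta_n}y_n$.

\begin{lemma}\label{halpern}
Let $\rho=d(u,v)$ and $q=s_{1-\alpha}(\rho)$, and define $\rho',q'$ in the same way from $v',\alpha'$. Then
\begin{enumerate}
\item $q\,h(v)\le(1-\omega\alpha)h(H_\alpha v)$.
\item $D(H_\alpha v,H_{\alpha'}v')^2\le qq'D(v,v')^2+F(\alpha,\alpha')$, where
\[
F(\alpha,\alpha')=\phi\big((1-\alpha')\rho'-(1-\alpha)\rho\big)-qq'\phi(\rho'-\rho).
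\]
\item $F(\alpha,\alpha)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{comparison}, $h(H_\alpha v)\ge qh(v)+\omega\alpha\ge qh(v)+\omega\alpha h(H_\alpha v)$.

(ii) Two applications of Lemma~\ref{comparison} bound $\cos d(H_\alpha v,H_{\alpha'}v')-qq'\cos d(v,v')$ from below by a number that depends only on $\alpha,\alpha',\rho,\rho'$, with equality on $\Sp$. Evaluate this number by placing $v,v'$ on one geodesic issuing from $u$ in $\Sp$.

(iii) We may assume that $t=1-\alpha>0$. The function $\ln s_t$ is even, and it is convex because $(\ln s_t)''(\ell)=\sin^{-2}\ell-t^2\sin^{-2}(t\ell)\ge0$. Hence
\[
\phi(t(\rho'-\rho))=s_t\Big(\frac{\rho'-\rho}2\Big)^2\phi(\rho'-\rho)\le s_t(\rho)s_t(\rho')\phi(\rho'-\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{mann}
Let $e=e(y)$ and $L=s_{1-\beta}(e)+s_\beta(e)$, and define $e',L'$ in the same way from $y'$. Then
\begin{enumerate}
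\item $L\,h(y)\le h(M_\beta y)$.
\item For fixed $y$, as $y'\to y$,
\[
d(M_\beta y,M_\beta y')^2+\beta(1-\beta)(e-e')^2\le(L^2+o(1))\,d(y,y')^2.
\]
\item If $e+e'<2\pi-4K$, then $D(M_\beta y,M_\beta y')^2\le(1+O(e^2+e'^2))D(y,y')^2$, with a constant depending only on $K$ and $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{comparison}. In (ii), for $y'$ near $y$, and in (iii), the quadrilateral $Uy,y,y',Uy'$ has length less than $2\pi$. Let $\bar x,\bar y,\bar y',\bar x'\in\Sp$ be given by Reshetnyak's theorem, and let $\bar m,\bar m'$ correspond to $M_\beta y,M_\beta y'$. It suffices to estimate $d(\bar m,\bar m')$.

(ii) After a rotation, $\bar x,\bar y$ do not depend on $y'$. Write $\bar x'=\exp_{\bar x}\xi$ and $\bar y'=\exp_{\bar y}\eta$, where $|\xi|,|\eta|\le d(y,y')$. Use a parallel orthonormal frame along $[\bar x,\bar y]$ whose first vector is tangent to it; if $e=0$, let the first vector point along $\eta-\xi$. By the formula for Jacobi fields on $\Sp$, up to errors $o(d(y,y'))$ we have $e'-e=\eta_1-\xi_1$, and $\bar m$ is displaced by
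\[
\big((1-\beta)\xi_1+\beta\eta_1,\ s_{1-\beta}(e)\xi_2+s_\beta(e)\eta_2\big).
\]
Thus, up to $o(d(y,y')^2)$, the left side in (ii) is at most
\begin{align*}
(1-\beta)\xi_1^2+\beta\eta_1^2+\big(s_{1-\beta}(e)\xi_2+s_\beta(e)\eta_2\big)^2
&\le L\big(s_{1-\beta}(e)|\xi|^2+s_\beta(e)|\eta|^2\big)\\
&\le L^2d(y,y')^2.
\end{align*}

(iii) In $\R^3$, the vector $\bar m/L$ is the linear combination of $\bar x,\bar y$ with coefficients $1-t,t$, where $t=s_\beta(e)/L$. The same holds with primes. As $\bar m,\bar m'$ are unit vectors,
\[
|\bar m-\bar m'|^2\le LL'\,|\bar m/L-\bar m'/L'|^2\le LL'\big(D(y,y')+|t-t'|e'\big)^2.
\]
Both $L$ and $t$ are smooth even functions of $e$. So $LL'=1+O(e^2+e'^2)$ and $|t-t'|=O((e+e')|e-e'|)$. Finally, $|e-e'|\le\pi D(y,y')$.
\end{proof}

Define
\[
d_*(x,y)=\inf_\gamma\int\frac{|\dot\gamma|}{h(\gamma)},
\]
where $\gamma$ ranges over the Lipschitz curves from $x$ to $y$ in $C$. Then $d\le d_*\le d/\omega$, so $d_*$ is a complete metric on $C$.

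\begin{proposition}\label{conformal}
For all $x,y\in C$ and $\alpha,\beta\in[0,1]$,
\begin{align}
d_*(Tx,Ty)&\le d_*(x,y),\label{cT}\\
d_*(H_\alpha x,H_\alpha y)&\le(1-\omega\alpha)d_*(x,y),\label{cH}\\
d_*(M_\beta x,M_\beta y)^2&\le d_*(x,y)^2-\beta(1-\beta)(e(x)-e(y))^2.\label{cM}
\end{align}
\end{proposition}
\begin{proof}
The mapping $T$ does not increase speeds and does not decrease $h$, which gives \eqref{cT}. By Lemma~\ref{halpern}(ii),(iii), the pointwise Lipschitz constant of $H_\alpha$ at $v$ is at most $q$, so \eqref{cH} follows from Lemma~\ref{halpern}(i). If $\gamma$ is a Lipschitz curve and $\tilde\gamma=M_\beta\circ\gamma$, then Lemma~\ref{mann}(i),(ii) and $h\le1$ give, almost everywhere,
\[
\frac{|\dot{\tilde\gamma}|^2}{h(\tilde\gamma)^2}+\beta(1-\beta)\big((e\circ\gamma)'\big)^2\le\frac{|\dot\gamma|^2}{h(\gamma)^2}.
\]
Take square roots, integrate, and use the triangle inequality in $\R^2$ to get \eqref{cM}.
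\end{proof}

\subsection{Quantitative lemmas}

The first lemma is a quantitative form of a lemma of Xu; see \cite[Lemma~2.9(1)]{DinPin23} and \cite[Proposition~2.7]{LeuPin24}.

\begin{lemma}\label{xu}
Let $t_{n+1}\le(1-a_n)t_n+\eps_n$, where $a_n\in[0,1]$, $\eps_n\ge0$, and $0\le t_n\le L$ for a positive integer $L$. If $\theta$ is a rate of divergence of $\sum_na_n$ and $\chi$ is a Cauchy modulus of $\sum_n\eps_n$, then $t_n\to0$ with rate
$k\mapsto\theta\big(\chi(2k+1)+1+\lceil\ln(2L(k+1))\rceil\big)+1$.
\end{lemma}

For a real sequence $g$ on a finite interval $J$ of integers, let $\|g\|_J$ be the sum of $\max_J|g|$ and the total variation of $g$ on $J$. Note that $\|gg'\|_J\le\|g\|_J\|g'\|_J$.

\begin{lemma}\label{abel}
Let $(t_n)_{n\in J}$ be real numbers and $\Sigma\ge0$.
\begin{enumerate}
\item If $\sum_{J'}t_n\le\Sigma$ for all intervals $J'\subseteq J$ and $g\ge0$ is monotone, then $\sum_Jg_nt_n\le\Sigma\max_Jg$.
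\item If $|\sum_{J'}t_n|\le\Sigma$ for all intervals $J'\subseteq J$, then $|\sum_Jg_nt_n|\le\Sigma\|g\|_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $g$ is a combination of indicators of intervals with nonnegative coefficients of sum $\max_Jg$. Part (ii) is summation by parts.
\end{proof}

\section{Main results}

Throughout this section, $(x_n)$ and $(y_n)$ are generated by \eqref{HM} on an instance of radius $K<\pi/2$.

\subsection{Uniform rates for general parameters}

We take over the hypotheses of \cite{DinPin23,LeuPin24}:
\begin{itemize}
\item[(Q1)] $\sigma_1$ is a rate of convergence of $(\alpha_n)$ towards $0$;
\item[(Q2)] $\sigma_2$ is a rate of divergence of $\sum_n\alpha_n$;
\item[(Q3)] $\sigma_3$ is a Cauchy modulus of $\sum_n|\alpha_{n+1}-\alpha_n|$;
\item[(Q4)] $\sigma_4$ is a Cauchy modulus of $\sum_n|\beta_{n+1}-\beta_n|$;
\item[(Q5)] all $\beta_n$ lie in $[\frac1\Lambda,1-\frac1\Lambda]$, for an integer $\Lambda\ge2$.
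\end{itemize}

\begin{proposition}\label{general}
Assume (Q1)--(Q5), let $B\ge\max\{1,K\}/\cos K$ be an integer, and put
\begin{align*}
\chi(k)&=\max\{\sigma_3(4B(k+1)-1),\sigma_4(4B(k+1)-1)\},\\
\Gamma(k)&=\sigma_2\Big(B\big(\chi(2k+1)+1+\lceil\ln(4B(k+1))\rceil\big)+1\Big)+1,\\
\Psi(k)&=\max\{\Gamma(\Theta-1),\sigma_1(2B\Theta-1)\},\quad\text{where }\Theta=64B\Lambda^2(k+1)^2.
\end{align*}
Then
\begin{enumerate}
\item $\Gamma$ is a rate of asymptotic regularity of $(x_n)$.
\item $\Psi$ is a rate of asymptotic regularity of $(y_n)$, and a rate of $T$- and $U$-asymptotic regularity of both $(x_n)$ and $(y_n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $t_n=d_*(x_n,x_{n+1})\le2B$. The points $H_\alpha v$ and $M_\beta y$ are $2B$-Lipschitz functions of $\alpha$ and $\beta$ for $d_*$. So Proposition~\ref{conformal} gives
\[
t_{n+1}\le(1-\omega\alpha_{n+1})t_n+2B\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big).
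\]
By Lemma~\ref{xu} with $\theta(n)=\sigma_2(Bn+1)$, we have $t_n\to0$ with rate $\Gamma$.

(ii) Let $n\ge\Psi(k)$, so that $t_n\le1/\Theta$ and $2B\alpha_n\le1/\Theta$. Since $d_*(y_n,p)\le d_*(x_n,p)+2B\alpha_n$, inequality \eqref{cM} for $y_n$ and $p$ gives
\[
\Lambda^{-2}e(y_n)^2\le d_*(y_n,p)^2-d_*(x_{n+1},p)^2\le2B(t_n+2B\alpha_n)\le4B/\Theta.
\]
Thus $e(y_n)\le\frac1{4(k+1)}$. Moreover, $d(y_n,x_{n+1})\le e(y_n)$, $d(x_n,y_n)\le t_n+e(y_n)$, and $d(y_n,Tx_n)\le1/\Theta$. By the triangle inequality and nonexpansiveness, each of the five distances in (ii) is at most $\frac3{4(k+1)}+\frac2\Theta\le\frac1{k+1}$.
\end{proof}

\begin{remark}
$U$-asymptotic regularity can fail for $K=\pi/2$, for any $(\alpha_n)$ and any constant $\beta_n=\beta\in(0,1)$.
\end{remark}
\begin{proof}
Let $C\subseteq\Sp$ be the closed hemisphere with pole $p$, and let $u$ lie on the equator. Let $U$ and $T$ be the rotations about $p$ by the angles $1$ and $\beta-1$, and take $x_0=M_\beta u$. Then $y_n=u$ and $d(y_n,Uy_n)=1$ for all $n$.
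\end{proof}

\subsection{Sharp rates}

From now on, we fix $a>0$ and $\beta\in(0,1)$ and set
\[
\alpha_n=\frac a{n+a},\qquad\beta_n=\beta,\qquad\mu=aK\cot K.
\]
The constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $a,\beta,K$. Define
\[
V_n=\sup d(y_n,y_{n+1}),\qquad R_n=\sup\max\{d(y_n,Ty_n),d(y_n,Uy_n)\},
\]
where the suprema are taken over all instances of radius $K$.

\begin{theorem}\label{main}
For all $n\ge16$,
\[
V_n\asymp n^{-\min\{1,\mu\}},\qquad
R_n\asymp\begin{cases}
n^{-1/2}&\text{if }\mu>1/2,\\
n^{-1/2}\sqrt{\ln\ln n}&\text{if }\mu=1/2,\\
n^{-\mu}&\text{if }\mu<1/2.
\end{cases}
\]
Furthermore, $\sum_{n=0}^\infty d(y_n,Uy_n)^2\lesssim1$ on every instance of radius $K$.
\end{theorem}

For the proof we write $M=M_\beta$, $G_\alpha=H_\alpha\circ T\circ M$, and $e_n=e(y_n)$. Thus $y_n=G_{\alpha_n}y_{n-1}$ for $n\ge1$. Let $y,y'\in C$. By Proposition~\ref{conformal}, the triangle inequality through $G_{\alpha_{n+1}}y$, and the convexity of the square,
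\begin{multline}\label{pseudo}
d_*(y_{n+1},y')^2\le(1-\omega\alpha_{n+1})\Big(d_*(y_n,y)^2-\beta(1-\beta)(e_n-e(y))^2\Big)\\
+\frac{d_*(y',G_{\alpha_{n+1}}y)^2}{\omega\alpha_{n+1}}.
\end{multline}

\subsubsection{Square summability}

For $\alpha\in(0,1]$, the mapping $G_\alpha$ is a contraction of $(C,d_*)$. Let $z(\alpha)$ be its fixed point, and put $z_n=z(\alpha_n)$ and $r_n=d(u,z_n)$.

\begin{lemma}\label{browder}
We have $r_n\le K$, $e(z_n)\to0$, and, for all $n\ge1$,
\[
n\,d(z_n,z_{n+1})^2+n^2\big(e(z_n)-e(z_{n+1})\big)^2\lesssim r_{n+1}^2-r_n^2.
\]
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$ write $z=z(\alpha)$, $v=TMz$, $\rho=d(u,v)$, $r=d(u,z)=(1-\alpha)\rho$, and $e=e(z)$. Let $q$ and $L$ be as in Lemmas~\ref{halpern} and~\ref{mann}.

Since $h(z)\le h(v)\le1$, Lemma~\ref{comparison} gives $h(z)\ge(q+\omega s_\alpha(\rho))h(z)$. Hence
\[
\sin r+\omega\sin(\alpha\rho)\le\sin\rho\le\sin r+\cos r\sin(\alpha\rho),
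\]
and so $r\le K$. By \eqref{cT} and \eqref{cM}, $e^2\lesssim d_*(z,p)^2-d_*(v,p)^2\lesssim d(z,v)\lesssim\alpha$. Thus $e(z_n)\to0$.

The contraction property gives $d_*(z(\alpha),z(\alpha'))\lesssim|\alpha-\alpha'|/\alpha$, so $z,v,\rho,r,e$ are locally Lipschitz in $\alpha$. Divide Lemma~\ref{halpern}(ii) and Lemma~\ref{mann}(ii) by $(\alpha'-\alpha)^2$ and let $\alpha'\to\alpha$. For almost every $\alpha$ we get
\[
|\dot z|^2\le q^2|\dot v|^2+\dot r^2-q^2\dot\rho^2,\qquad|\dot v|^2+\beta(1-\beta)\dot e^2\le L^2|\dot z|^2.
\]
By part (i) of the same lemmas, $qLh(z)\le qh(v)\le(1-\omega\alpha)h(z)$, so $1-q^2L^2\ge\omega\alpha$. Also $q\ge1-\alpha$ and $(1-\alpha)\dot\rho=\dot r+\rho$. It follows that
\[
\omega\alpha|\dot z|^2+\beta(1-\beta)(1-\alpha)^2\dot e^2\le\dot r^2-(\dot r+\rho)^2\le-\frac{2r\dot r}{1-\alpha}.
\]
The interval $[\alpha_{n+1},\alpha_n]$ has length $\asymp n^{-2}$, and on it $\alpha\asymp1/n$ and $1-\alpha\asymp1$. Integrate over this interval and apply the Cauchy-Schwarz inequality.
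\end{proof}

In particular, $(r_n)$ is nondecreasing. Let $\nu=\min\{\frac12,a\omega\}$ and, for $i\in\N$,
\begin{gather*}
I_i=\{n\in\N:2^i\le n<2^{i+1}\},\qquad b_i=r_{2^{i+1}}^2-r_{2^i}^2,\\
c_i=2^{-\nu i}+\sum_{k=0}^\infty2^{-\nu|i-k|}b_k.
\end{gather*}
Thus $(c_i)$ is a frequency envelope of $(b_i)$, a device borrowed from \cite{Tao01}. As $\sum_ib_i\le K^2$, it has the following properties, which we use without further comment:
\[
\sum_ic_i\lesssim1,\qquad c_{i+1}\asymp c_i,\qquad c_i\ge\max\{b_i,2^{-i}\}.
\]

\begin{lemma}\label{energy}
For all $i\in\N$ and $n,n'\in I_i\cup I_{i+1}$,
\[
d(z_n,z_{n'})^2\lesssim c_i,\qquad e(z_n)^2\lesssim2^{-i}c_i,\qquad d(y_n,z_n)^2\lesssim c_i,\qquad\sum_{k\in I_i}e_k^2\lesssim c_i.
\]
In particular, $\sum_ke_k^2\lesssim1$.
\end{lemma}
\begin{proof}
Lemma~\ref{browder} and the Cauchy-Schwarz inequality give
\[
\sum_{n\in I_k}d(z_n,z_{n+1})\lesssim\sqrt{b_k},\qquad\sum_{n\in I_k}|e(z_n)-e(z_{n+1})|\lesssim2^{-k/2}\sqrt{b_k}.
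\]
The first two claims follow, because $e(z_n)\to0$ and $b_k\le2^{(k-i)/2}c_i$ for $k\ge i$.

Put $t_n=d_*(y_n,z_n)$ and $\Delta_n=\beta(1-\beta)(e_n-e(z_n))^2$. Apply \eqref{pseudo} to $y=z_n$, $y'=z_{n+1}$. Since $d_*(z_{n+1},G_{\alpha_{n+1}}z_n)\le d_*(z_{n+1},z_n)$, Lemma~\ref{browder} yields
\begin{equation}\label{track}
t_{n+1}^2\le(1-\omega\alpha_{n+1})(t_n^2-\Delta_n)+O(r_{n+1}^2-r_n^2).
\end{equation}
We have $\prod_{l=k+1}^n(1-\omega\alpha_l)\lesssim(k/n)^\nu$ for $1\le k\le n$. Iterating \eqref{track}, we get
\[
t_n^2\lesssim n^{-\nu}+\sum_{k=1}^{n-1}(k/n)^\nu(r_{k+1}^2-r_k^2)\lesssim c_i.
\]
Summing \eqref{track} over $I_i$ now gives $\sum_{I_i}\Delta_n\lesssim t_{2^i}^2+b_i\lesssim c_i$. Together with the bound on $e(z_n)$, this proves the fourth claim.
\end{proof}

\subsubsection{The distance to the anchor}

The contraction factor $q$ of a Halpern step depends on the distance to $u$. Lemma~\ref{energy} determines this distance up to an error $\sqrt{c_i}$, which need not be summable in $i$. We show that the error cancels on average.

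\begin{lemma}\label{master}
There is a constant $A=A(a,\beta,K)$ with the following property. Let $y,y'\in C$, $\alpha,\alpha'\in[0,\alpha_1]$, and $\delta=\alpha-\alpha'$. Define $\rho,q,\rho',q'$ as in Lemma~\ref{halpern} from $v=TMy$ and $v'=TMy'$. Then
\begin{multline*}
D(G_\alpha y,G_{\alpha'}y')^2\le qq'\exp\Big(A\big(e(y)^2+e(y')^2+|\delta|\big)\Big)D(y,y')^2\\
+\delta(\rho'^2-\rho^2)+A|\delta|(\alpha^2+|\delta|).
\end{multline*}
\end{lemma}
\begin{proof}
By Proposition~\ref{conformal}, $|\rho'-\rho|\le d(v,v')\lesssim D(y,y')$. Using this when $e(y)+e(y')\ge2\pi-4K$ and Lemma~\ref{mann}(iii) otherwise, we get
\[
D(v,v')^2\le\big(1+O(e(y)^2+e(y')^2)\big)D(y,y')^2.
\]
For $t$ between $\alpha$ and $\alpha'$,
\begin{align*}
\partial_tF(\alpha,t)&=-2\rho'\sin\big((1-\alpha)(\rho'-\rho)+(\alpha-t)\rho'\big)+O((\rho'-\rho)^2)\\
&=-(\rho'^2-\rho^2)+O\big((\rho'-\rho)^2+\alpha^2+|\delta|\big).
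\end{align*}
Since $F(\alpha,\alpha)\le0$, it follows that
\[
F(\alpha,\alpha')\le\delta(\rho'^2-\rho^2)+O\big(|\delta|(D(y,y')^2+\alpha^2+|\delta|)\big).
\]
Insert both estimates into Lemma~\ref{halpern}(ii) and use $qq'\ge(1-\alpha_1)^2$.
\end{proof}

For $n\ge1$, put
\[
\rho_n=d(u,Tx_n),\qquad q_n=s_{1-\alpha_n}(\rho_n),\qquad Z_n=\rho_n^2-r_n^2.
\]

\begin{lemma}\label{signed}
For all $n\in I_i$ and all intervals $J\subseteq I_i$,
\[
|Z_n|\lesssim\sqrt{c_i}\qquad\text{and}\qquad\Big|\sum_{k\in J}Z_k\Big|\lesssim2^ic_i.
\]
\end{lemma}
\begin{proof}
The first bound holds because $|\rho_n-r_n|\le2K\alpha_n+d(y_n,z_n)$. For the second we may assume that $i\ge1$. Let $k\in\{2^{i-1},2^{i+2}\}$ and $n\in I_i$, and apply Lemma~\ref{master} with $(y,\alpha)=(y_{n-1},\alpha_n)$ and $(y',\alpha')=(z_k,\alpha_k)$. Here $qq'=1+O(2^{-i})$ and $\rho'^2=r_k^2/(1-\alpha_k)^2=r_n^2+O(c_i)$. By Lemma~\ref{energy}, $D(y_{n-1},z_k)^2\lesssim c_i$ and $e(z_k)^2\lesssim2^{-i}$. Therefore
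\[
(\alpha_n-\alpha_k)Z_n\le D(y_{n-1},z_k)^2-D(y_n,z_k)^2+O\big((2^{-i}+e_{n-1}^2)c_i\big).
\]
So the sum of $(\alpha_n-\alpha_k)Z_n$ over any subinterval of $I_i$ is at most $O(c_i)$. The weights $1/|\alpha_n-\alpha_k|$ are monotone and $O(2^i)$ on $I_i$. By Lemma~\ref{abel}(i), the choice $k=2^{i+2}$ gives the required upper bound for $\sum_JZ_n$, and $k=2^{i-1}$ gives the lower bound.
\end{proof}

The function $\psi(x)=\sqrt x\cot\sqrt x=1-\sum_{k\ge1}\frac{2x}{k^2\pi^2-x}$ is smooth on $[0,4K^2]$ and satisfies $\psi'\le-\frac13$. Moreover,
\begin{equation}\label{logq}
\ln q_n=-\frac an\psi(\rho_n^2)+O(n^{-2}).
\end{equation}
Until the end of the proof of the upper bounds we fix $m\in\N$ and $N\in I_m$. For $0\le i\le m$, put
\[
Q_i=\frac a3\sum_{k=i}^m(K^2-r_{2^k}^2)\ge0,\qquad P_i=2^{-\mu(m-i)-Q_i}.
\]

\begin{lemma}\label{product}
If $n\in I_i$ and $n\le N$, then $\prod_{k=n+1}^Nq_k\lesssim P_i$.
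\end{lemma}
\begin{proof}
For $l\in I_k$, Taylor's formula and Lemma~\ref{signed} give $\psi(\rho_l^2)=\psi(r_{2^k}^2)+\psi'(r_{2^k}^2)Z_l+O(c_k)$. By Lemmas~\ref{signed} and~\ref{abel}(ii), $\sum_{l\in I_k}Z_l/l=O(c_k)$. Hence, by \eqref{logq},
\[
\sum_{l\in I_k}\log_2q_l=-a\psi(r_{2^k}^2)+O(c_k)\le-\mu-\frac a3(K^2-r_{2^k}^2)+O(c_k).
\]
Sum over $i<k<m$. The factors with indices in $I_i\cup I_m$ contribute $O(1)$, again by \eqref{logq}.
\end{proof}

\subsubsection{Upper bounds}

All the upper bounds come from the next estimate.

\begin{proposition}\label{shift}
For $0\le l\le m$,
\[
d(y_N,y_{N+2^l})^2\lesssim4^{l-m}+\sum_{i=l}^m4^{l-i}c_iP_i^2.
\]
\end{proposition}
\begin{proof}
Let $j=2^l$ and $\Xi_i=4^{l-i}c_iP_i^2$. For $n\ge j$, put $D_n=D(y_n,y_{n+j})$ and
\[
\delta_n=\alpha_n-\alpha_{n+j}=\frac{aj}{(n+a)(n+j+a)}\asymp\frac j{n^2}.
\]
For $n>j$, Lemma~\ref{master} gives
\[
D_n^2\le\lambda_nD_{n-1}^2+\delta_n(\rho_{n+j}^2-\rho_n^2)+O(\delta_n^2),
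\]
where $\lambda_n=q_nq_{n+j}\exp\big(A(e_{n-1}^2+e_{n+j-1}^2+\delta_n)\big)$. Let $\Pi_n=\prod_{k=n+1}^N\lambda_k$ and $W_n=\Pi_n\delta_n$. Iterating, we obtain
\begin{equation}\label{unroll}
D_N^2\le\Pi_jD_j^2+\sum_{n=j+1}^NW_n\big(r_{n+j}^2-r_n^2+O(\delta_n)\big)+\sum_{n=j+1}^NW_n(Z_{n+j}-Z_n).
\end{equation}
The sums $\sum_ne_n^2$ and $\sum_{n>j}\delta_n$ are $O(1)$. By \eqref{logq}, $\prod_{k=n+1}^Nq_{k+j}\asymp\prod_{k=n+1}^Nq_k$ for $j\le n\le N$. So Lemma~\ref{product} shows that, for such $n$ in $I_i$,
\[
\Pi_n\lesssim P_i^2\qquad\text{and}\qquad W_n\lesssim\overline W_i:=j4^{-i}P_i^2.
\]
Note that $\Xi_i=jc_i\overline W_i$, and let $J_i=I_i\cap(j,N]$.

By Lemma~\ref{energy}, the first term in \eqref{unroll} is $O(\Xi_l)$. In the first sum, the indices in $J_i$ contribute $O\big(\overline W_i\,j(b_i+b_{i+1}+2^{-i})\big)=O(\Xi_i)$.

To treat the second sum, put $Y_n=Z_n+\dots+Z_{n+j-1}$. Since $Z_{n+j}-Z_n=Y_{n+1}-Y_n$, this sum equals
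\begin{equation}\label{parts}
W_NY_{N+1}-W_jY_{j+1}+\sum_{n=j+1}^N(W_{n-1}-W_n)Y_n.
\end{equation}
The first term is $O(j^2/N^2)=O(4^{l-m})$. By Lemma~\ref{signed}, $|Y_{j+1}|\lesssim jc_l$, so the second term is $O(\Xi_l)$. The same lemma gives, for $n\in J_i$ and intervals $J\subseteq J_i$,
\begin{equation}\label{Y}
|Y_n|\lesssim j\sqrt{c_i},\qquad\Big|\sum_{k\in J}Y_k\Big|\lesssim j2^ic_i.
\end{equation}
For $n\in J_i$ we have $W_{n-1}/W_n=\lambda_n\delta_{n-1}/\delta_n$ and $\delta_{n-1}/\delta_n=1+\frac1n+\frac1{n+j}+O(n^{-2})$. Both $\psi(\rho_n^2)$ and $\psi(\rho_{n+j}^2)$ equal $\psi(r_{2^i}^2)+O(\sqrt{c_i})$. So \eqref{logq} gives
\[
W_{n-1}-W_n=W_n(g_n+\eta_n),
\]
where
\begin{align*}
g_n&=\big(1-a\psi(r_{2^i}^2)\big)\Big(\frac1n+\frac1{n+j}\Big)+A\delta_n,\\
|\eta_n|&\lesssim2^{-i}\sqrt{c_i}+e_{n-1}^2+e_{n+j-1}^2.
\end{align*}
Here $\|g\|_{J_i}\lesssim2^{-i}$ and, by Lemma~\ref{energy}, $\sum_{J_i}|\eta_n|\lesssim\sqrt{c_i}$. In particular, $\|W\|_{J_i}\lesssim\overline W_i$. From \eqref{Y} and Lemma~\ref{abel}(ii) we conclude that
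\[
\Big|\sum_{J_i}W_ng_nY_n\Big|\lesssim2^{-i}\overline W_i\cdot j2^ic_i=\Xi_i,\qquad
\Big|\sum_{J_i}W_n\eta_nY_n\Big|\lesssim\overline W_i\sqrt{c_i}\cdot j\sqrt{c_i}=\Xi_i.
\]
Summing over $l\le i\le m$ bounds \eqref{parts} and completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Square summability is part of Lemma~\ref{energy}. Proposition~\ref{shift} with $l=0$ gives
\[
d(y_N,y_{N+1})^2\lesssim4^{-m}+\sum_{i=0}^mc_i4^{-i-\mu(m-i)}\lesssim4^{-m\min\{1,\mu\}},
\]
which is the bound on $V_N$. Since
\begin{equation}\label{Tres}
d(y_N,Ty_N)\le d(y_N,y_{N+1})+2K\alpha_{N+1}+e_N,
\end{equation}
it remains to bound $e_N$.

Let $j=2^l\le N$. Apply \eqref{pseudo} to $y=y_{n+j}$ and $y'=y_{n+j+1}$; its last term is then $O(j^2/n^3)$. Summing over $n\ge N$, we get
\begin{equation}\label{ediff}
\sum_{n\ge N}(e_{n+j}-e_n)^2\lesssim d(y_N,y_{N+j})^2+4^{l-m}.
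\end{equation}
Let $E_l$ be the mean of $e_N,\dots,e_{N+2^l-1}$. Then $E_0=e_N$, and $E_m\lesssim2^{-m/2}$ by square summability. Also $E_{l+1}-E_l=\frac1{2j}\sum_{n=N}^{N+j-1}(e_{n+j}-e_n)$. By the Cauchy-Schwarz inequality, \eqref{ediff}, and Proposition~\ref{shift},
\[
|E_{l+1}-E_l|\lesssim2^{-l/2}\Big(2^{l-m}+\sum_{i=l}^m2^{l-i}\sqrt{c_i}\,P_i\Big).
\]
Summing over $l<m$ yields
\begin{equation}\label{efinal}
e_N\lesssim2^{-m/2}\Big(1+\sum_{i=0}^m2^{(1/2-\mu)(m-i)}\sqrt{c_i}\,2^{-Q_i}\Big).
\end{equation}
If $\mu\ne\frac12$, we use $\sqrt{c_i}\,2^{-Q_i}\lesssim1$ and sum a geometric series to get $e_N\lesssim N^{-\min\{1/2,\mu\}}$.

Now let $\mu=\frac12$. Fix $i\le m$, and let $\varphi(k)$ be the number of integers in $[i,\min\{k,m\}]$. As $K^2-r_{2^k}^2\ge\sum_{l\ge k}b_l$, we have $\sum_l\varphi(l)b_l\lesssim Q_i$. Since $\varphi(k)\le k+1$ and $\varphi(k)\le\varphi(l)+|k-l|$, the definition of $c_k$ gives $\sum_k\varphi(k)c_k\lesssim1+Q_i$. For $i\le k\le m$ we have $\varphi(k)=k-i+1$, so the Cauchy-Schwarz inequality implies
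\[
\sum_{k=i}^m\sqrt{c_k}\lesssim\sqrt{(1+Q_i)\ln(m+2)}.
\]
Group the indices in \eqref{efinal} according to the value $t=\lfloor Q_i\rfloor$, and apply this estimate to the least index of each group. We obtain
\[
\sum_{i=0}^m\sqrt{c_i}\,2^{-Q_i}\lesssim\sum_{t=0}^\infty2^{-t}\sqrt{(2+t)\ln(m+2)}\lesssim\sqrt{\ln(m+2)}.
\]
Thus $e_N\lesssim N^{-1/2}\sqrt{\ln\ln N}$ for $N\ge16$.
\end{proof}

\subsubsection{Lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Fix $N\ge16$. In all the examples we take $x_0=u$.

\emph{An interval.} Let $C=[0,K]$, $p=0$, $u=K$, $U=Id$, and $Tx=\max\{x-\tau,0\}$, where $\tau=\frac K{N+1}$. By induction, $y_n=K-\frac{n\tau}{a+1}$ for $n\le N+1$. Hence $V_N\gtrsim1/N$. We note for later use that $d(y_N,Ty_N)=\tau$.

\emph{A sphere.} Let $C$ be the closed ball of radius $K$ about $p=(1,0)$ in the unit sphere of $\R\oplus\ell^2(\mathbb Z)$. The central projection $\xi(t,w)=w/t$ maps $C$ onto the ball of radius $\tan K$ in $\ell^2(\mathbb Z)$. It is bi-Lipschitz and sends geodesics to segments. Let $T=Id\oplus S$, where $(Sw)_k=w_{k-1}$, and let $U$ change the sign of the coordinate $w_N$. Choose a nonnegative unit vector $f\in\ell^2(\mathbb Z)$ supported in $\{0,\dots,N\}$, and define $u$ by $\xi(u)=(\tan K)f$.

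In these coordinates, a Mann step multiplies coordinate $N$ by a number in $[-1,1]$ and leaves the others unchanged. A Halpern step becomes
\[
\xi(y_n)=(1-\tilde\alpha_n)\xi(Tx_n)+\tilde\alpha_n\xi(u),\qquad
\tilde\alpha_n=\frac{\omega s_{\alpha_n}(\rho_n)}{q_nh(Tx_n)+\omega s_{\alpha_n}(\rho_n)}.
\]
The denominator equals $h(y_n)\in[\omega,1]$. Hence $\tilde\alpha_0=1$ and, for $n\ge1$, we have $\omega\alpha_n\le\tilde\alpha_n\lesssim1/n$ and $1-\tilde\alpha_n\gtrsim1$. The weights
\[
w_{n,k}=\tilde\alpha_k\prod_{l=k+1}^n(1-\tilde\alpha_l),\qquad0\le k\le n,
\]
have sum $1$ and satisfy $w_{n,k}\lesssim(n+1)^{-\nu}$. By induction, the vector $\tan K\sum_kw_{n,k}S^{n-k}f$ agrees with $\xi(y_n)$ in the coordinates up to $N$, and dominates its absolute value in every coordinate. In particular,
\begin{equation}\label{elower}
e_N\gtrsim\xi(y_N)_N=\tan K\sum_{k=0}^Nw_{N,k}f_k.
\end{equation}
Taking $f$ constant on $\{0,\dots,N\}$ gives $R_N\gtrsim N^{-1/2}$.

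For the remaining bounds, let $0\le\eps\le(\ln\ln N)^{-1/2}$, and let $f$ be proportional to the vector with entry $1$ at $k=0$, entries $\eps/(\sqrt k\ln k)$ at $2\le k\le N$, and zeros elsewhere. The normalizing factor is $\asymp1$. We claim that
\begin{equation}\label{wlower}
w_{N,k}\gtrsim(k+1)^{\mu-1}N^{-\mu}\qquad(0\le k\le N).
\end{equation}
Put $\zeta_n=\|\xi(Tx_n)\|^2+|\langle\xi(Tx_n),\xi(u)\rangle|$. From
\[
h(Tx_n)=(1+\|\xi(Tx_n)\|^2)^{-1/2},\qquad\cos\rho_n=\omega h(Tx_n)\big(1+\langle\xi(Tx_n),\xi(u)\rangle\big)
\]
we get $h(Tx_n)=1+O(\zeta_n)$ and $\rho_n=K+O(\zeta_n)$. Therefore
\[
\ln(1-\tilde\alpha_n)=-\frac\mu n+O\Big(\frac{\zeta_n}n+\frac1{n^2}\Big),
\]
and \eqref{wlower} follows once we show that $\sum_{n=1}^N\zeta_n/n\lesssim1$. For $j\ge2$, splitting the sum below at $k=j$, we have
\[
\langle S^jf,f\rangle\lesssim\frac1{\sqrt j}+\sum_{k\ge2}\frac{\eps^2}{\sqrt{k(k+j)}\,\ln k\,\ln(k+j)}\lesssim\frac1{\sqrt j}+\frac{\eps^2}{\ln j}.
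\]
By the coordinatewise domination, $\zeta_n\lesssim\sup_{l}\sum_kw_{n-1,k}\langle S^{|l-k|}f,f\rangle$. The terms with $|l-k|\le n^{\nu/2}$ contribute $O(n^{-\nu/2})$, and the last display applies to the others. Thus
\[
\zeta_n\lesssim n^{-\nu/4}+\frac{\eps^2}{\ln(n+1)},\qquad\text{so}\qquad\sum_{n=1}^N\frac{\zeta_n}n\lesssim1+\eps^2\ln\ln N\le2.
\]
This proves \eqref{wlower}.

For $\eps=0$, \eqref{elower} and \eqref{wlower} give $\xi(y_N)_N\gtrsim N^{-\mu}$, while $\xi(y_{N-1})_N=0$. Hence $R_N\gtrsim N^{-\mu}$ and $V_{N-1}\gtrsim N^{-\mu}$. Finally, for $\mu=\frac12$ and $\eps=(\ln\ln N)^{-1/2}$, they give
\[
R_N\gtrsim\frac\eps{\sqrt N}\sum_{k=2}^N\frac1{k\ln k}\gtrsim\sqrt{\frac{\ln\ln N}N}.\qedhere
\]
\end{proof}

\subsubsection{Consequences}

\begin{remark}
As $n\to\infty$, the worst-case orders in Theorem~\ref{main} are the same for $(x_n)$.
\end{remark}
\begin{proof}
By Proposition~\ref{conformal},
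\[
d(x_{n+1},x_{n+2})\lesssim d(y_n,y_{n+1})\lesssim d(x_n,x_{n+1})+n^{-2}.
\]
The functions $d(x,Tx)$ and $d(x,Ux)$ are $2$-Lipschitz in $x$. So the residuals can be compared using $d(x_{n+1},y_n)\le e_n$ and $d(x_n,y_n)\le d(x_n,Tx_n)+2K\alpha_n$.
\end{proof}

\begin{corollary}
For the Halpern iteration $y_0=u$, $y_n=(1-\alpha_n)Ty_{n-1}+\alpha_nu$, the supremum of $d(y_n,Ty_n)$ over all instances of radius $K$ has exact order $n^{-\min\{1,\mu\}}$.
\end{corollary}
\begin{proof}
Take $U=Id$. The upper bound follows from \eqref{Tres} and the bound on $V_N$. The interval example gives the lower bound $1/N$. In the spherical example with $\eps=0$, the mapping $U$ fixes $y_0,\dots,y_{N-1}$, so it can be replaced by $Id$ without changing $y_N$. Coordinate $N+1$ then shows that $d(y_N,Ty_N)\gtrsim N^{-\mu}$.
\end{proof}

For $\alpha_n=\frac1{n+1}$, the case of the nonlinear ergodic averages studied in \cite{LeuNic16}, the optimal rate of $T$-asymptotic regularity therefore has order $(k+1)^{(\tan K)/K}$. In particular, the order $1/n$ proved by Lieder \cite{Lie21} in Hilbert spaces fails on the Hilbert sphere for every radius $K>0$.

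Square summability also adds information in nonpositive curvature, where \eqref{known} gives only $d(y_n,Uy_n)^2=O(1/n)$.

\begin{corollary}
In every CAT(0) space, $\sum_{n=0}^\infty d(y_n,Uy_n)^2\le c\,d(u,p)^2$, where $c$ depends only on $a$ and $\beta$.
\end{corollary}
\begin{proof}
Since $\alpha_0=1$, we may assume that $x_0=u$, and the case $u=p$ is trivial. Rescale the metric so that $d(u,p)=1$. The rescaled space is CAT(1), so Theorem~\ref{main} applies with $K=1$.
\end{proof}

\end{document}
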